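# Difference-in-Differences with Large Neighborhoods: Minimax Limits under Complementary and Substitutable Treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sato and Sugasawa (2026) identify direct and outward spillover effects without an exposure mapping by conditioning on the treatments of $L$ neighbors. We ask how large $L$ can be when the propensity score and the spillover function are both nonparametric, assuming overlap and bounded outcomes. For $n$ units in independent, identically distributed clusters of size $L+1$, the answer depends on the sign of the dependence among treatments. If treatments are substitutes, the sharp threshold for uniformly consistent estimation of either effect is $L=\log_2 n$. If they are complements, the minimax error for the direct effect is $(\log n)^{-1+o(1)}$ throughout $3\log_2 n\le L\le n^{1/3}$, provided that either $L$ or the design effect of treatment is at most $\exp\{(\log n)^{o(1)}\}$. The upper bound also covers the outward effect and extends to homogeneous, mixing lattice networks. It rests on a nearly sharp covering bound for the conditional probabilities of totally positive binary distributions.

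## 1 Introduction

Difference-in-differences (DID) under interference usually relies on an exposure mapping, which summarizes the treatments of a unit's neighbors (Aronow and Samii, 2017; Xu, 2026). Sato and Sugasawa (2026) condition instead on the whole vector of $L$ neighboring treatments. They identify a direct effect and an outward spillover effect, the latter related to the indirect effect of Hu, Li and Wager (2022). Their root-$n$ theory keeps $L$ fixed, and they leave nonparametric estimation with large neighborhoods to future work. This paper studies how far that program can go.

Recent minimax results under neighborhood interference concern experiments, where the assignment law is known (Kandiros, Harshaw and Sävje, 2026; Karwa and Airoldi, 2026). For an unknown assignment law, the closest result is that of Zeng, Balakrishnan, Han and Kennedy (2024). They show that consistent adjustment for a discrete covariate requires $o(n\log n)$ categories, and Tan and Syrgkanis (2026) report a matching upper bound. This suggests that $L$ cannot much exceed $\log_2 n$. For ordinary binary covariates, a monotone propensity score would not help, because the covariates could be supported on $\binom{L}{\lfloor L/2\rfloor}$ mutually incomparable vectors.

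Neighbors' treatments are not ordinary covariates, however. All the propensity scores are conditional probabilities of one joint law, and so they constrain each other (Besag, 1974). The effect of this constraint depends on the sign of the dependence. Consider independent, identically distributed clusters with overlap and bounded outcomes.

- Suppose that a treated neighbor makes one's own treatment less likely, as under a soft quota. Then the threshold $L=\log_2n$ is sharp.
- Suppose that a treated neighbor makes one's own treatment more likely, as under imitation. If the design effect is bounded, consistent estimation remains possible up to $L=n^{1/3}$. For $3\log_2n\le L\le n^{1/3}$, the minimax error for the direct effect lies between constant multiples of $1/\log n$ and $(\log\log n)^4/\log n$.

Complementarity therefore permits exponentially larger neighborhoods, but it does not restore any polynomial rate. In both cases the spillover function is arbitrary.

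Complementarity is equivalent to multivariate total positivity (MTP$_2$; Fortuin, Kasteleyn and Ginibre, 1971; Karlin and Rinott, 1980). Its regularizing effect has been studied for Gaussian laws (Soloff, Guntuboyina and Jordan, 2020), bivariate densities (Hütter, Mao, Rigollet and Robeva, 2020) and binary exponential families (Lauritzen, Uhler and Zwiernik, 2021). Biau (2026) studies monotone regression on the cube with influence as a sparsity condition. We allow interactions of every order and derive the influence bound that we need. Our proof uses the monotone sequential sampler of Graham and Grimmett (2006) and the random partition method of Bourgain and Kalai (1997) and Kelman, Kindler, Lifshitz, Minzer and Safra (2020). The main new step is a one-sided comparison of two samplers, which gives the correct power of $\log n$.

Section 2 describes the model, and Section 3 constructs the estimator. Section 4 states the upper and lower bounds, and Section 5 concludes. Proofs are in the Supplementary Material.

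## 2 Identification

### 2.1 Setup and potential outcomes

There are $n$ units on a known undirected network. Unit $i$ has a nonempty neighborhood $N_i$ of at most $L$ units, and $N_i^+=N_i\cup\{i\}$. We observe treatments $D=(D_1,\dots,D_n)\in\{0,1\}^n$ and outcomes $Y_{1i}$ and $Y_{2i}=y_{2i}(D)$. The potential outcome $y_{2i}(\cdot)$ depends only on the treatments in $N_i^+$. Write $\Delta Y_i=Y_{2i}-Y_{1i}$, and let $D^{i\to0}$ be $D$ with its $i$th entry set to zero. Fixed attributes are absorbed into the index $i$.

**Assumption 1** (Locality, overlap and bounded outcomes). *For a fixed $\eta\in(0,1/2)$, the propensity score $e_i=P(D_i=1\mid D_{-i})$ depends only on $D_{N_i}$ and lies in $[\eta,1-\eta]$. Moreover, $|\Delta Y_i|\le1$, and $E[\Delta Y_i\mid D]$ depends only on $D_{N_i^+}$.*

**Assumption 2** (Conditional parallel trends). *Treatment does not affect first-period outcomes. For all $i$ and $j\in N_i^+$, the conditional mean $E[y_{2j}(D^{i\to0})-Y_{1j}\mid D_{N_j^+}]$ does not depend on $D_i$.*

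These conditions are taken from Sato and Sugasawa (2026), with $N_i$ equal to the set of all units within the interference range. Throughout, $c$ and $C$ denote positive constants that depend only on $\eta$, unless stated otherwise.

### 2.2 Causal estimands

**Definition 1.** *Let $\tau_{ij}=E[y_{2j}(D)-y_{2j}(D^{i\to0})\mid D_i=1]$. The average direct and indirect treatment effects on the treated (ADTT and AITT) are*
$$
\tau_{\rm dir}=\frac1n\sum_i\tau_{ii},\qquad \tau_{\rm ind}=\frac1n\sum_i\frac1{|N_i|}\sum_{j\in N_i}\tau_{ij}.
$$

Put $\pi_i=P(D_i=1)$ and $\mu_j(D)=E[\Delta Y_j\mid D]$. Assumptions 1 and 2 give
$$
\pi_i\tau_{ij}=E[D_i\{\mu_j(D)-\mu_j(D^{i\to0})\}].
$$
Conditioning on $D_{-i}$ then shows that both effects have the form
$$
\tau=\frac1n\sum_iE\left[\frac{D_i-e_i}{\pi_i(1-e_i)}V_i\right].\tag{1}
$$
Here $V_i=\Delta Y_i$ for ADTT, and $V_i=|N_i|^{-1}\sum_{j\in N_i}\Delta Y_j$ for AITT.

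### 2.3 Complements and substitutes

**Definition 2.** *Treatments are* complements *if every $e_i$ is nondecreasing in each of the other treatments. They are* substitutes *if every $e_i$ is nonincreasing in each of them.*

Complementarity says that the logarithm of the treatment probability mass function is supermodular. It holds for logistic propensity scores with symmetric nonnegative peer coefficients. It also holds when treatments are independent given a scalar shock that raises every unit's treatment probability. We use two classical facts. Complementarity passes to marginal laws (Karlin and Rinott, 1980), and it makes nondecreasing functions of $D$ nonnegatively correlated (the FKG inequality).

## 3 Estimation

### 3.1 Approximation of propensity scores

For a vector $x$, write $|x|=\sum_i|x_i|$. For $\chi\ge1$, let $\mathcal M_m(\chi)$ be the set of laws of $X\in\{0,1\}^m$ whose propensity scores are nondecreasing and lie in $[\eta,1-\eta]$, and for which ${\rm Var}|X|\le\chi m$. We call $\chi$ the design effect. The variance condition is vacuous if $\chi\ge m/4$.

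**Theorem 1** (Covering bound). *For $m\ge1$, $\chi\ge1$ and every integer $d\ge2$, there is a set $\mathcal E$ of propensity vectors $e'=(e_1',\dots,e_m')$ of laws in $\mathcal M_m(\chi)$ such that*
$$
\log|\mathcal E|\le m\log(2m)\exp(Cd\log^3d)
$$
*and, for every $P\in\mathcal M_m(\chi)$ with propensity vector $e$,*
$$
\min_{e'\in\mathcal E}\ \frac1m\sum_{i=1}^mE_P|e_i(X)-e_i'(X)|\le\frac{C\log(\chi d)}{d}.
$$

For fixed accuracy and design effect, $O(\log m)$ bits per unit therefore suffice, although a general law has $2^m-1$ parameters.

The proof writes $X$, approximately, as a nondecreasing function of independent bits and records the low-degree Fourier coefficients of that function. If two laws have the same record, raising a fraction $1/d$ of the input bits makes a draw from one law nearly dominate a draw from the other. Complementarity limits the effect of this perturbation on the propensity scores to $O(\log(\chi d)/d)$ per unit.

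### 3.2 Inverse probability weighted estimator

Learning unknown propensity scores from one network requires some replication.

**Assumption 3** (Replication). *The units are partitioned into known ordered blocks of known types. Blocks of the same type have the same size and the same marginal treatment law. The total size $M$ of one block of each type is at most $n^{2/5}$. For a known $\chi\ge1$, every block $B$ satisfies ${\rm Var}(\sum_{i\in B}D_i)\le\chi|B|$.*

Blocks need not be independent, and one may always take $\chi$ to be the largest block size. Call $i$ *interior* if $N_i$ lies in its own block, and let $b$ be the fraction of units that are not interior. Let $O_i$ be the set of units that occupy the same position as $i$ in blocks of the same type. There are $M$ such position classes.

For each type, take the set $\mathcal E$ of Theorem 1 with $d=\lfloor c_0\log n/(\log\log n)^3\rfloor$, where $c_0$ is a small constant. For a position class $O$ with interior units $O^\circ$, the candidates are the corresponding components of the vectors in $\mathcal E$. Write $f_i$ for the value of candidate $f$ at the treatments in the block of $i$. Following Yatracos (1985), let $\widehat e$ minimize
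$$
\Gamma(f)=\max_{g,g'}\Big|\sum_{i\in O^\circ}(D_i-f_i)\,{\rm sign}(g_i-g_i')\Big|,\tag{2}
$$
where $f,g,g'$ range over the candidates. Let $\widehat\pi_i$ be the treated fraction of $O_i$, truncated to $[\eta,1-\eta]$. The estimator is
$$
\widehat\tau=\frac1n\sum_i\frac{D_i-\widehat e_i}{\widehat\pi_i(1-\widehat e_i)}V_i.\tag{3}
$$

## 4 Asymptotic Properties

### 4.1 Local dependence on networks

Let $\alpha_{ij}$ be the strong mixing coefficient between the data $(D_k,\Delta Y_k)$ on $N_i^+$ and the data on $N_j^+$. Define
$$
\lambda=\frac1{n^2}\sum_{i,j}\alpha_{ij}+\frac1n\sum_i\frac1{|O_i|}\sum_{j\in O_i}\alpha_{ij}.
$$
The quantities $b$ and $\lambda$ are small in two leading cases.

*Clusters.* The network consists of independent, identically distributed complete clusters of size $L+1$. With clusters as blocks, $M=L+1$, $b=0$ and $\lambda\le(L+1)/n$.

*Lattices.* The units form a square two-dimensional torus, $N_i^+$ is the Chebyshev ball of radius $r$, and $L\le n^{1/3}$. All units share one propensity function of the translated neighborhood vector. Positive conditional probabilities determine the joint law, so the treatment law is translation invariant. Take squares of side $\lceil r\log n\rceil$ as blocks, and make the leftover units singleton blocks. Then $M=O(L\log^2n)$ and $b=O(1/\log n)$. If $\max_i\sum_j\alpha_{ij}=O(L)$, then $\lambda=O(LM/n)$, which is polynomially small.

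### 4.2 Main theorems

**Theorem 2** (Upper bound for complements). *Suppose that Assumptions 1–3 hold and treatments are complements. For all large $n$, and for both ADTT and AITT,*
$$
E|\widehat\tau-\tau|\le C\left\{\frac{(\log\log n)^3\log(\chi\log n)}{\log n}+b+\sqrt\lambda\right\}.
$$

The remaining results concern the cluster network. Let $\mathcal P$ be the set of all models on it that satisfy Assumptions 1 and 2. Let $\mathcal P^+(\chi)$ and $\mathcal P^-(\chi)$ be the subsets with complements and with substitutes, respectively, in which the number treated in a cluster has variance at most $\chi(L+1)$. For a set $\mathcal Q$ of models, define
$$
R_{\rm dir}(\mathcal Q)=\inf_{\widetilde\tau}\sup_{\mathcal Q}E|\widetilde\tau-\tau_{\rm dir}|,
$$
where the infimum is over all estimators. Define $R_{\rm ind}$ in the same way.

**Theorem 3** (Lower bound for complements). *If $L\ge3\log_2n$ and $n$ is large, then*
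$$
R_{\rm dir}(\mathcal P^+(1))\ge\frac c{\log n},\qquad R_{\rm ind}(\mathcal P^+(1))\ge\frac cL.
$$

The design effect of a cluster can always be taken to be at most $L$. Theorems 2 and 3 therefore give the following result.

**Corollary 1** (Minimax rate). *For $3\log_2n\le L\le n^{1/3}$, $\chi\ge1$ and large $n$,*
$$
\frac c{\log n}\le R_{\rm dir}(\mathcal P^+(\chi))\le\frac{C(\log\log n)^3\log\{\min(\chi,L)\log n\}}{\log n}.
$$
*In particular, the risk is $(\log n)^{-1+o(1)}$ if $\min(\chi,L)\le\exp\{(\log n)^{o(1)}\}$. With no restriction on the design effect, it tends to zero if $\log L=o\{\log n/(\log\log n)^3\}$.*

Reversing the sign of the dependence destroys consistency.

**Theorem 4** (Sharp threshold for substitutes). *Let $R$ be either $R_{\rm dir}$ or $R_{\rm ind}$, and fix $\epsilon\in(0,1)$.*

*(i) $R(\mathcal P)\le C\sqrt{L2^L/n}$. This bound is polynomially small if $L\le(1-\epsilon)\log_2n$.*

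*(ii) If $L\ge(1+\epsilon)\log_2n$, then $R(\mathcal P^-(1))\ge c(\eta,\epsilon)>0$ for all large $n$.*

The models used in both lower bounds have deterministic potential outcomes, so parallel trends holds exactly. In Theorem 4(ii), all units also share one propensity function and one outcome function when neighbors are ranked cyclically. Pooling units, as Sato and Sugasawa (2026) do, therefore does not avoid the threshold.

## 5 Concluding Remarks

Conditioning on the neighborhood treatment vector identifies causal effects for every $L$. Once $L$ exceeds $\log_2n$, whether they can be estimated depends on how treatments are assigned. In the cluster model, substitutability rules out uniform consistency. Complementarity with a moderate design effect permits polynomially large neighborhoods at a logarithmic rate. When $L\ge3\log_2n$, a uniform root-$n$ guarantee requires further restrictions under either sign, whatever learning method is used.

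Several questions remain. The bounds in Corollary 1 differ by powers of $\log\log n$ and by a logarithm of the design effect, and we do not know whether these factors are needed. For AITT under complementarity, our bounds match in exponent only when $L=(\log n)^{1+o(1)}$. Finally, estimator (3) searches a very large finite set. It shows what is statistically attainable, and we make no claim about efficient computation.

---

# Supplementary Material

For a random vector $Z$, ${\rm KL}(Z\|P)$ is the relative entropy of its law with respect to $P$. The variational formula for relative entropy gives
$$
E_Pe^{\theta f}\le e^{v\theta^2}\ \text{ for all }\theta>0\quad\Longrightarrow\quad Ef(Z)\le2\sqrt{v\,{\rm KL}(Z\|P)}.\tag{S1}
$$

For a function $f$ on $\{0,1\}^\nu$, norms $\|f\|_p$ and Fourier coefficients $\widehat f(S)$ refer to a uniform input $\omega$. The part of $f$ of degree at most $k$ is $f^{\le k}$. The influence of bit $a$ is $I_a(f)=E|f(\omega)-f(\omega^{\oplus a})|$, where $\omega^{\oplus a}$ has bit $a$ flipped, and $I(f)=\sum_aI_a(f)$. We obtain $\omega^\rho$ from $\omega$ by setting each bit to one independently with probability $\rho$.

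## S1 Proof of Theorem 1

Put $\Lambda=\log(\chi d)$. We may assume $\Lambda\le d$, since otherwise a single candidate suffices. For $P\in\mathcal M_m(\chi)$, define the nondecreasing map $F=(F_1,\dots,F_m)$ by $F_i(x)=\max\{x_i,e_i(x)\}$.

### S1.1 Stability of propensity scores

**Lemma S1.** *Let $P\in\mathcal M_m(\chi)$, and let $X,Z,Z'$ be random vectors in $\{0,1\}^m$.*

*(a) If $X\sim P$ and $Z\ge X$, then $E|F(Z)-F(X)|\le C\{E|Z-X|+\sqrt{m\,{\rm KL}(Z\|P)}\}$.*

*(b) ${\rm KL}(Z'\|P)\le{\rm KL}(Z\|P)+C\{E|Z-Z'|\log d+m/d^2\}$.*

*Proof.* (a) Identify binary vectors with sets. Let $r_i=e_i/(1-e_i)$ and $W_i(x)=(1-x_i)r_i(x)-x_i$. Then $|W_i|\le1/\eta$ and $EW_i(X)=0$.

Complementarity gives $P(x\cup A)\ge P(x)\prod_{i\in A}r_i(x)$ whenever $A$ is disjoint from $x$. Hence, for $0\le\theta\le1$,
$$
\begin{aligned}
E\prod_i\{1+\theta W_i(X)\}
&=\sum_xP(x)(1-\theta)^{|x|}\sum_{A\cap x=\emptyset}\theta^{|A|}\prod_{i\in A}r_i(x)\\
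&\le\sum_zP(z)\sum_{A\subseteq z}\theta^{|A|}(1-\theta)^{|z|-|A|}=1.
\end{aligned}
$$
Since $\log(1+u)\ge u-u^2$ for $u\ge-1/2$, we obtain
$$
E\exp\Big\{\theta\sum_iW_i(X)\Big\}\le\exp(\theta^2m/\eta^2)
$$
for $0\le\theta\le1/2$. For $\theta>1/2$, the same bound follows from $|W_i|\le1/\eta$. By (S1),
$$
E\sum_i\{W_i(Z)-W_i(X)\}\le C\sqrt{m\,{\rm KL}(Z\|P)}.
$$
If $Z_i=X_i$, then $0\le F_i(Z)-F_i(X)\le W_i(Z)-W_i(X)$, because $u/(1-u)$ has derivative at least one. At the other $|Z-X|$ coordinates, both differences are bounded. This proves (a).

(b) Changing one coordinate changes $\log P$ by at most $\log(1/\eta)$. The Shannon entropies satisfy $H(Z)\le H(Z')+H(Z\oplus Z')$. Bounding the last entropy by the cross-entropy with independent Bernoulli$(d^{-2})$ bits gives
$$
H(Z\oplus Z')\le2E|Z-Z'|\log d+2m/d^2.
$$
Now use ${\rm KL}(Z\|P)=-E\log P(Z)-H(Z)$. ∎

### S1.2 A monotone sampler

**Lemma S2.** *There is an integer $\nu\le m\lceil\log_2(md^3)\rceil$, depending only on $(m,\chi,d)$, with the following property. For each $P\in\mathcal M_m(\chi)$ there is a nondecreasing map $\Phi:\{0,1\}^\nu\to\{0,1\}^m$ such that:*

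*(a) $\omega$ can be coupled with $X\sim P$ so that $E|\Phi(\omega)-X|\le Cm/d^3$ and $E|F(\Phi(\omega))-F(X)|\le Cm/d$;*

*(b) $E|\Phi(\omega^{1/d})-\Phi(\omega)|\le Cm\Lambda/d$;*

*(c) $\sum_i\{I(\Phi_i)+I(F_i\circ\Phi)\}\le Cm\Lambda$;*

*(d) ${\rm KL}(\Phi(\omega^{1/d})\|P)\le Cm/d^2$.*

*Proof.* Generate the coordinates in a uniformly random order, using independent uniforms $U_1,\dots,U_m$. Set the $j$th coordinate in this order to one if $U_j\ge1-p_j$, where $p_j$ is its conditional probability under $P$ given the values already generated. Each $p_j$ lies in $[\eta,1-\eta]$ and is nondecreasing in those values. The output is therefore nondecreasing in $U$. It has law $P$ and is independent of the order.

Let $s=\lfloor m/(\chi d^3)\rfloor$ and $h=\lceil\log_2(md^3)\rceil$. Let $\omega$ consist of the first $h$ binary digits of each of $U_{s+1},\dots,U_m$. Let $\xi$ consist of the order and all other digits. Write the output as $\Psi(\omega,\xi)$, and put $Z^\rho=\Psi(\omega^\rho,\xi)$. We first prove (a)–(c) for $\Phi=\Psi(\cdot,\xi)$ on average over $\xi$.

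*Step 1: the cost of the perturbation.* Replacing $\omega$ by $\omega^\rho$ changes the probability of an event $\{U_j\ge u\}$ by at most $\rho$, even for fixed $\xi$. To see this, perturb the digits from last to first. Digit $a$ can matter for only one value of the preceding digits, which are still uniform, and it changes with probability $\rho/2$. The total change is at most $\sum_a2^{1-a}\rho/2\le\rho$.

Consider the joint law of the order and the first $j$ generated values. By the chain rule, its relative entropy with respect to the same law at $\rho=0$ is at most $C\rho^2j$. In particular, ${\rm KL}(Z^\rho\|P)\le C\rho^2m$.

*Step 2: properties (b) and (c).* Let $A_j$ be the mean of the first $j$ generated values, and let $j'\le j\le2j'$. At $\rho=0$, condition on the output and on the set of the first $j$ sites. The first $j'$ sites are then a simple random sample from that set. Hoeffding's (1963) inequality for sampling without replacement gives
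$$
Ee^{\theta(A_j-A_{j'})}\le e^{\theta^2/(8j')}.
$$
By (S1) and Step 1, $E(A_j-A_{j'})\le C\rho$ in the perturbed process.

The first $s$ steps are unperturbed, so $EA_{s+1}\le E|Z^0|/m+\rho$. It takes at most $C\Lambda$ doublings to pass from $s+1$ to $m$. Since $Z^\rho\ge Z^0$, this proves the first of the following bounds, and Lemma S1(a) gives the second:
$$
E|Z^\rho-Z^0|\le C\rho m\Lambda,\qquad E|F(Z^\rho)-F(Z^0)|\le C\rho m\Lambda.\tag{S2}
$$
Taking $\rho=1/d$ gives (b). For nondecreasing $f$, the derivative of $Ef(\omega^\rho)$ at zero is $I(f)/2$. Dividing (S2) by $\rho$ and letting $\rho\downarrow0$ gives (c).

*Step 3: property (a).* Let $\xi'$ have the same order as $\xi$ and independent digits. Put $X=\Psi(\omega,\xi')$, which has law $P$ conditionally on $\xi$.

Write $X_{(j)}$ for the $j$th generated value. By monotonicity, resampling one uniform $U_j$ changes the output by an expected $\ell^1$ distance of
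$$
2E\,{\rm Cov}(|X|,X_{(j)}\mid\text{order and earlier values}).
$$
The $j$th site is uniform among the $m-j+1$ remaining sites. Their conditional covariances with $|X|$ sum to its conditional variance. For $j\le s$, the display is therefore at most $2\chi m/(m-j+1)\le4\chi$. Resampling $U_1,\dots,U_s$ thus costs at most $4m/d^3$.

Resampling the digits beyond the $h$th changes the output with probability at most $m2^{-h}\le d^{-3}$. Hence $E|Z^0-X|\le5m/d^3$.

Both $Z^0$ and $X$ have law $P$. Lemma S1(b) gives ${\rm KL}(Z^0\vee X\|P)\le Cm/d^2$. Applying Lemma S1(a) twice, with upper vector $Z^0\vee X$, yields $E|F(Z^0)-F(X)|\le Cm/d$.

*Step 4: fixing $\xi$.* By Markov's inequality, some $\xi$ satisfies (a)–(c) simultaneously with larger constants. For this $\xi$, the first $s$ generated values of $\Phi(\omega^{1/d})$ are deterministic. Every later conditional probability is within $1/d+2^{-h}$ of $p_j$. The chain rule bounds the relative entropy by $s\log(1/\eta)+Cm/d^2$, which proves (d). ∎

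### S1.3 A one-sided comparison

**Lemma S3.** *Let $f,f':\{0,1\}^\nu\to\{0,1\}$, with $f'$ nondecreasing, and let $0<\rho<1$. For every integer $k\ge1$,*
$$
\Pr\{f(\omega)=1,\ f'(\omega^\rho)=0\}\le\|(f-f')^{\le k}\|_2+e^{-\rho k}.
$$

*Proof.* Let $g(\omega)=\Pr\{f'(\omega^\rho)=0\mid\omega\}$. Monotonicity gives $f'g=0$, so the probability in question is $E[(f-f')g]$.

Products of the variables $\varphi_a=(2\omega_a^\rho-1-\rho)/\sqrt{1-\rho^2}$ form an orthonormal basis for functions of $\omega^\rho$. These variables are independent given $\omega$, and
$$
E[\varphi_a\mid\omega]=\sqrt{\frac{1-\rho}{1+\rho}}\,(2\omega_a-1).
$$
The square root is at most $e^{-\rho}$. Expanding $1-f'$ in this basis therefore gives $\|g-g^{\le k}\|_2\le e^{-\rho k}$. Apply the Cauchy–Schwarz inequality separately to the low and high degrees. ∎

### S1.4 Sparsity of the low-degree spectrum

The next lemma is a version of the concentration results of Bourgain and Kalai (1997) and Kelman et al. (2020). We need bounded functions and a polynomially small error, so we include a proof by their method.

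**Lemma S4.** *Let $f:\{0,1\}^\nu\to[0,1]$, let $k\ge1$ be an integer, and let $q\ge\max\{2,k,I(f)\}$. There is a family $\mathcal L$ of at most $\exp(Ck\log^2q)$ sets such that*
$$
\sum_{|S|\le k,\ S\notin\mathcal L}\widehat f(S)^2\le q^{-2}.
$$

*Proof.* We use the hypercontractive inequality $\|u^{\le r}\|_2^2\le3^r\|u\|_{4/3}^2$ (O'Donnell, 2014, Chapter 9).

*Step 1: a random partition.* Assign the bits independently and uniformly to the leaves of a complete binary tree of depth $\lceil\log_2k\rceil$. The tree has fewer than $4k$ nodes. We write $A$ both for a node and for the set of bits below it. At depth $r$, put
$$
k_A=\lceil2k2^{-r}+10\log q\rceil.
$$
Call $S\subseteq A$ *balanced* if $|S\cap A'|\le k_{A'}$ for every node $A'$ at or below $A$.

For a fixed $S$ with $|S|\le k$, an exponential moment bound gives $\Pr(|S\cap A|>k_A)\le q^{-10}$. We can therefore fix an assignment for which the unbalanced sets of size at most $k$ have total squared coefficient at most $4q^{-9}\le q^{-2}/2$.

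For a node $A$ and a setting $x$ of the bits outside $A$, let $f_x$ be the restriction of $f$. We construct lists $\mathcal L_A(x)$ of at most $J_A$ subsets of $A$. Their error $\varepsilon_A$ is defined by
$$
\varepsilon_A^2=E_x\sum_{S\text{ balanced},\ S\notin\mathcal L_A(x)}\widehat{f_x}(S)^2.
$$
Put $\zeta=1/(16q^2)$.

*Step 2: leaves.* At a leaf, $k_A=O(\log q)$, and we follow Friedgut (1998). If $I(f_x)>q/\zeta^2$, use the empty list. Since $E_xI(f_x)\le q$, these $x$ contribute at most $\zeta^2$ to $\varepsilon_A^2$.

Otherwise, at most $q^{O(1)}$ bits have $I_a(f_x)\ge t:=\zeta^89^{-k_A}q^{-2}$. List all sets of at most $k_A$ such bits. Hypercontractivity, applied to the discrete derivatives of $f_x$, bounds the omitted weight by
$$
3^{k_A}\sum_{a:\,I_a(f_x)<t}I_a(f_x)^{3/2}\le3^{k_A}t^{1/2}q/\zeta^2=\zeta^2.
$$
Thus $\varepsilon_A\le2\zeta$ and $\log J_A\le C\log^2q$.

*Step 3: internal nodes.* Let $A_1,A_2$ be the children of $A$. Put $k'=k_{A_1}=k_{A_2}$ and $t=\zeta^49^{-k'}$, and fix $x$. For $T\subseteq A_1$ and $z\in\{0,1\}^{A_2}$, define
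$$
u_T(z)=\widehat{f_{x,z}}(T),\qquad v_T(z)=u_T(z)\,\mathbf 1\{T\in\mathcal L_{A_1}(x,z)\}.
$$
Then $\widehat{u_T}(T')=\widehat{f_x}(T\cup T')$ for $T'\subseteq A_2$.

Call $T$ *frequent* if it is listed for at least a fraction $t$ of the settings $z$. There are at most $J_{A_1}/t$ frequent sets. For any other $T$, Hölder's inequality gives $\|v_T\|_{4/3}\le t^{1/4}\|u_T\|_2$. Hypercontractivity then yields
$$
\|u_T^{\le k'}\|_2\le\|u_T-v_T\|_2+\zeta\|u_T\|_2.
$$
Apply Minkowski's inequality over $x$ and over balanced $T$. The balanced subsets of $A$ whose $A_1$-part is not frequent have mean total squared coefficient at most $(\varepsilon_{A_1}+\zeta)^2$.

The same argument applies to $A_2$. Listing all unions of two frequent parts gives
$$
\varepsilon_A\le\varepsilon_{A_1}+\varepsilon_{A_2}+2\zeta,\qquad J_A\le J_{A_1}J_{A_2}/t^2.
$$
At the root, the error is at most $8k\zeta\le1/(2q)$. Since $\sum_Ak_A\le Ck\log q$, the logarithm of the list size is at most $Ck\log^2q$. Adding the weight discarded in Step 1 completes the proof. ∎

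### S1.5 Completion of the proof

Put $k=\lceil3d\log d\rceil$ and $q=d^5$. For each $P\in\mathcal M_m(\chi)$, choose $\Phi$ as in Lemma S2. We assign to $P$ a *record*, with one entry for each of the $2m$ functions $f\in\{\Phi_i,\ F_i\circ\Phi:i\le m\}$.

If $I(f)>q$, the entry is blank. By Lemma S2(c), there are at most $Cm/d^4$ blanks. Otherwise, Lemma S4 supplies at most $J=\lceil\exp(Cd\log^3d)\rceil$ sets of size at most $k$. Record these sets and their coefficients, rounded to multiples of $1/(qJ)$. The entry determines $f^{\le k}$ to within $2/q$ in $L^2$.

An entry takes at most $1+\{(\nu+1)^k(2qJ+1)\}^J$ values. The logarithm of the number of records is therefore at most $m\log(2m)\exp(Cd\log^3d)$.

Suppose that $P$ and $P'$ have the same record, and mark the objects belonging to $P'$ with primes. Couple $X\sim P$ and $X'\sim P'$ with the same $\omega$, as in Lemma S2(a).

*Step 1: comparing $F'(X)$ with $F'(X')$.* Let $Z^+=\Phi'(\omega^{1/d})$ and $Z=X\vee X'\vee Z^+$. Lemma S3, applied to the coordinates with nonblank entries, gives
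$$
E|(\Phi(\omega)-Z^+)_+|\le Cm/d^3.
$$
Also $\Phi'(\omega)\le Z^+$. Lemma S2(a) now gives $E|Z-Z^+|\le Cm/d^3$.

By Lemmas S1(b) and S2(d), ${\rm KL}(Z\|P')\le Cm/d^2$. By Lemma S2(a) and (b), $E|Z-X'|\le Cm\Lambda/d$. Since $F'(X)\le F'(Z)$, Lemma S1(a) applied to $P'$ yields
$$
E|(F'(X)-F'(X'))_+|\le E|F'(Z)-F'(X')|\le Cm\Lambda/d.\tag{S3}
$$

*Step 2: comparing $F'(X')$ with $F(X)$.* Let $u_i=F_i'\circ\Phi'-F_i\circ\Phi$. Let $\mathsf T$ be the averaging operator that resamples each bit independently with probability $1/d$. Resampling one bit at a time gives $\|u_i-\mathsf Tu_i\|_1\le I(u_i)/d$.

The operator $\mathsf T$ multiplies coefficients of degree $r$ by $(1-1/d)^r$. For a nonblank entry, it follows that $\|\mathsf Tu_i\|_2\le4/q+e^{-k/d}\le Cd^{-3}$. Summing over $i$ and using Lemma S2(a) and (c) gives
$$
E|F'(X')-F(X)|\le Cm\Lambda/d.\tag{S4}
$$

*Step 3: conclusion.* We have $F_i'(X)-F_i(X)=(1-X_i)\{e_i'(X)-e_i(X)\}$. Neither propensity score depends on $X_i$. Overlap, (S3) and (S4) therefore give
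$$
\sum_iE_P\{e_i'(X)-e_i(X)\}_+\le Cm\Lambda/d.
$$
The law of $\mathbf 1-X$ also belongs to $\mathcal M_m(\chi)$, and its propensity scores are $1-e_i(\mathbf 1-x)$. If the two reflected laws share a record as well, the same bound holds for the negative part. Choose one representative for each pair of records that occurs, and let $\mathcal E$ consist of their propensity vectors. ∎

## S2 Proof of Theorem 2

The marginal treatment law of a block of size $m$ belongs to $\mathcal M_m(\chi)$. At an interior unit, the propensity score of this marginal law equals $e_i$. Choose $c_0$ so that the factor $\exp(Cd\log^3d)$ in Theorem 1 is at most $n^{1/10}$. Then $\log|\mathcal E|\le n^{1/2}\log(2n)$ for every type.

Fix a position class $O$, and let $\Gamma(e)$ be (2) evaluated at the true scores. For any candidate $f$, with sums over $O^\circ$,
$$
\sum|\widehat e_i-f_i|\le\Gamma(\widehat e)+\Gamma(f)\le2\Gamma(f)\le2\Gamma(e)+2\sum|f_i-e_i|.
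$$
Hence $\sum|\widehat e_i-e_i|\le3\sum|f_i-e_i|+2\Gamma(e)$.

The units of $O^\circ$ lie in different blocks and are pairwise nonadjacent. Given all other treatments, their treatments are independent Bernoulli$(e_i)$ variables, and the signs in (2) are fixed. Hoeffding's inequality gives
$$
E\Gamma(e)\le C\sqrt{|O|\log(2|\mathcal E|)}.
$$
For each type, take the candidates $f$ to be the components of the best vector in Theorem 1. Since $\sum_O\sqrt{|O|}\le\sqrt{Mn}\le n^{7/10}$,
$$
\frac1n\sum_iE|\widehat e_i-e_i|\le\frac{C\log(\chi d)}d+b+Cn^{-1/20}\sqrt{\log n}.\tag{S5}
$$

The probability $\pi_i$ is constant on each position class. The covariance inequality for strong mixing gives $n^{-1}\sum_iE(\widehat\pi_i-\pi_i)^2\le C\lambda$. The average of the variables inside the expectations in (1) is unbiased for $\tau$, and the same inequality bounds its variance by $C\lambda$. The weights are Lipschitz in $(e_i,\pi_i)$ on $[\eta,1-\eta]^2$, so
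$$
E|\widehat\tau-\tau|\le C\Big\{\frac1n\sum_iE|\widehat e_i-e_i|+\sqrt\lambda\Big\}.\tag{S6}
$$
Combining (S5) and (S6) proves the theorem. ∎

## S3 Proofs of Theorems 3 and 4

### S3.1 A common construction

We link outcomes to unknown assignment probabilities, as in Robins and Ritov (1997). We hide the link by matching moments, as in Wu and Yang (2016) and Zeng et al. (2024).

Let $2\le\ell\le L+1$. Divide each cluster into as many groups of $\ell$ units as possible. The total number $T$ of groups satisfies $T\ell\ge n/2$. Leftover units receive independent fair treatments and have zero outcomes.

An *orbit* is a class of vectors in $\{0,1\}^\ell$ under cyclic rotation. Let $Q$ be a positive rotation-invariant function on $\{0,1\}^\ell$, let $\mathcal A$ be a union of orbits, and let $0<\Delta<1$. Consider functions $w$ and $y$ that are constant on orbits and satisfy

- $w\in[1-\Delta,1]$ and $y\in\{-1,1\}$ on $\mathcal A$;
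- $w=1$ and $y=0$ outside $\mathcal A$.

The groups receive independent treatment vectors with law $P_w=Qw/z_w$, where $z_w$ is the normalizing constant. When a group has treatment vector $x$, each of its members has $Y_{1i}=0$ and $y_{2i}=y(x)$. Assumption 2 holds because the potential outcomes are deterministic.

Let $\zeta$ bound the $P_w$-probability of any orbit in $\mathcal A$, uniformly in $w$. Let
$$
\kappa=\inf_wP_w(X_1=1,\ X^{1\to0}\in\mathcal A).
$$

**Lemma S5.** *For every integer $k\ge1$, the minimax risk $R$ for ADTT over these models satisfies*
$$
2R\ge\frac{(\Delta/k)^k}{k+1}(\kappa-n\zeta)_+-7n^{k+1}\zeta^k.
$$
*If $\ell=L+1$, the same bound holds for AITT.*

*Proof.* *Step 1: the prior.* Let $w_a=1-a\Delta/k$ for $0\le a\le k$. Let $c_a=\prod_{a'\ne a}w_{a'}/(w_{a'}-w_a)$ be the Lagrange coefficients for evaluation at zero. Then
$$
\sum_ac_a=1,\qquad\sum_ac_aw_a^j=0\quad(1\le j\le k),\qquad\gamma:=\Big(\sum_a|c_a|\Big)^{-1}\ge\frac{(\Delta/k)^k}{k+1}.
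$$
Independently on each orbit in $\mathcal A$, let $(w,y)=(w_a,{\rm sign}\,c_a)$ with probability $\gamma|c_a|$. Call this product law $\Pi$. On each such orbit, $E_\Pi y=\gamma$ and $E_\Pi[w^jy]=0$ for $1\le j\le k$.

Add one auxiliary group with treatment vector $X^*$, and use the prior proportional to $z_w^{T+1}\Pi$. The normalizing constants cancel in the joint law of the parameter and the $T+1$ treatment vectors. Given these vectors, the pairs $(w,y)$ on different orbits are therefore independent. On an orbit observed $j$ times, their law is that under $\Pi$ reweighted by $w^j$. Thus $y$ has conditional mean $\gamma$ if $j=0$, and it is a fair sign if $1\le j\le k$.

Let $\mathcal G$ be the event that no orbit in $\mathcal A$ is observed more than $k$ times. For every $w$, its complement has probability at most $\delta:=n^{k+1}\zeta^k$.

*Step 2: the size of the effect.* Put $\pi=P_w(X_1=1)$. Rotation invariance gives
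$$
\pi\tau_{\rm dir}=\frac{T\ell}n\,\vartheta,\qquad\vartheta=E_{P_w}[X_1\{y(X)-y(X^{1\to0})\}].
$$
To average $\vartheta$ over the prior, take $X$ to be the treatment vector of the first group and condition on all treatments. On $\mathcal G$, the conditional mean of $y(X)$ is zero. That of $y(X^{1\to0})$ is $\gamma$ if its orbit is in $\mathcal A$ and unobserved, and zero otherwise.

When $X_1=1$, the vectors $X$ and $X^{1\to0}$ lie in different orbits. Another group hits a given orbit in $\mathcal A$ with probability at most $n\zeta$. Consequently,
$$
-E\vartheta\ge\gamma(\kappa-n\zeta)_+-3\delta.\tag{S7}
$$

*Step 3: indistinguishability.* Let $\widetilde\tau$ be an estimator with maximal risk $R'$. Since $|\tau_{\rm dir}|\le2$, we may assume $|\widetilde\tau|\le2$. For every parameter, $X_1^*\widetilde\tau$ has mean $\pi E\widetilde\tau$, which is within $R'$ of $\pi\tau_{\rm dir}$.

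Now replace $y$ by $-y$. This reverses the sign of $\tau_{\rm dir}$ and leaves the mixture law of the data unchanged on $\mathcal G$. The two prior means of $X_1^*\widetilde\tau$ therefore differ by at most $4\delta$. Hence
$$
2R'\ge2(T\ell/n)|E\vartheta|-4\delta\ge|E\vartheta|-4\delta.
$$
Together with (S7), this proves the bound. If $\ell=L+1$, all members of a cluster have the same outcome, so $\tau_{\rm ind}=\tau_{\rm dir}$. ∎

### S3.2 Proof of Theorem 3

Let $3\log_2n\le\ell\le L+1$ and $\beta=\min\{1/10,\log((1-\eta)/\eta)\}$. Take
$$
Q(x)=\exp\Big\{\frac\beta{2\ell}\Big(|x|-\frac\ell2\Big)^2\Big\},\qquad\mathcal A=\{0,1\}^\ell,\qquad1-\Delta=e^{-\beta/(2\ell)}.
$$
The mixed second differences of $\log Q$ equal $\beta/\ell$, and those of $\log w$ lie in $[-\beta/\ell,\beta/\ell]$. Treatments are therefore complements for every $w$. All conditional log odds lie in $[-\beta,\beta]$, so overlap holds.

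Changing one other treatment changes $e_i$ by at most $\beta/(2\ell)$. Thus $\beta|x|/(2\ell)-e_i(x)$ is nondecreasing, and the FKG inequality gives
$$
{\rm Var}|X|=\sum_i\big\{E[e_i(1-e_i)]+{\rm Cov}(e_i,|X|)\big\}\le\frac\ell4+\frac\beta2{\rm Var}|X|.
$$
Hence ${\rm Var}|X|\le\ell/2$, and all these models belong to $\mathcal P^+(1)$.

We have $\kappa\ge\eta$ and $\zeta\le\ell(e^\beta/2)^\ell\le\ell2^{-0.85\ell}$. Since $n^2\le2^{2\ell/3}$, it follows that $n^2\zeta\le\ell2^{-0.18\ell}$. Also $\Delta\ge c/\ell$. Lemma S5 with $k=1$ gives $R\ge c/\ell$ for large $n$. Choose $\ell=\lceil3\log_2n\rceil$ for ADTT and $\ell=L+1$ for AITT. ∎

### S3.3 Proof of Theorem 4

(i) Let $G=n/(L+1)$. At each position in the cluster, estimate the propensity score by the treated fraction in each of the $2^L$ cells, truncated to $[\eta,1-\eta]$. A cell containing $g$ clusters contributes at most $\sqrt g$ to the expected sum of absolute errors. By the Cauchy–Schwarz inequality, the mean error is at most $\sqrt{2^L/G}$. The proof of (S6) does not use complementarity or the bound on $M$, and $\lambda\le1/G$. This proves (i).

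(ii) Let $\ell=L+1$, $h=\lfloor\ell/2\rfloor$ and $\beta=\log\{(1-\eta)/\eta\}$. Take the soft quota
$$
Q(x)=\exp\big\{-\beta\,\big||x|-h\big|\big\},\qquad\mathcal A=\{x:|x|=h\},\qquad1-\Delta=e^{-\beta}.
$$
Consider the mixed second difference of $\log(Qw)$ in coordinates $i,j$ at a vector $x$ with $x_i=x_j=0$.

- If $|x|=h-1$, then $Q$ contributes $-2\beta$ and $w$ contributes at most $2\beta$.
- If $|x|\in\{h-2,h\}$, the difference is a single value of $\log w$, which is nonpositive.
- In all other cases, the difference is zero.

Treatments are therefore substitutes. All first differences lie in $[-\beta,\beta]$, so overlap holds.

The middle binomial coefficient is the largest, and hence $e^{-\beta}\binom\ell h\le z_w\le C\binom\ell h$. It follows that $P_w(|X|=h+j)\le e^{\beta-\beta|j|}$. Thus ${\rm Var}|X|$ is bounded, and the models belong to $\mathcal P^-(1)$ for large $n$. Moreover,
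$$
\kappa\ge\frac{e^{-\beta}\binom{\ell-1}h}{C\binom\ell h}\ge c,\qquad\zeta\le\frac{\ell e^\beta}{\binom\ell h}\le C\ell^22^{-\ell}\le n^{-1-\epsilon/2}
$$
for large $n$. With $k=\lceil4/\epsilon\rceil$, we have $n\zeta\to0$ and $n^{k+1}\zeta^k\le1/n$. Since $\Delta$ and $k$ do not depend on $n$, Lemma S5 bounds both risks away from zero. ∎
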